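\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{teor}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{Non-parametric estimation of Markov-switching autoregressions:\\ short proofs of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferm\'in, R\'ios and Rodr\'iguez gave two central limit theorems for non-linear autoregressions with Markov switching. One concerns the Nadaraya-Watson estimator when the regimes are observed, the other an averaged Robbins-Monro algorithm when they are hidden. We give short proofs of both. In the first, a maximum principle takes the place of truncation, covariance estimates and mixing, and the hypotheses become weaker. In the second, one telescoping inequality takes the place of the Polyak-Juditsky lemmas. Each original argument uses a restriction that is missing from the printed statement. We make both explicit, and show by examples that neither can be dropped.
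\end{abstract}

\section{Introduction}

\subsection{Overview of the literature}

A Markov switching non-linear autoregressive (MS-NAR) process moves from $Y_{k-1}$ to $Y_k$ through one of $m$ unknown regression functions, chosen by a Markov chain $X_k$, followed by an additive error. Ferm\'in, R\'ios and Rodr\'iguez studied kernel estimators of these functions, treating consistency in \cite{FRR17} and asymptotic normality in \cite{FRR26}. For observed regimes, they truncate the responses, bound the covariances of both parts, apply a central limit theorem for mixing sequences to the numerator and denominator jointly, and linearize the ratio. The mixing rate and several of the estimates are imported from \cite{FRR17}.

Mixing methods for kernel regression go back at least to Robinson \cite{Robinson}, and there are two established alternatives. The first treats the weighted innovations as a martingale; see La\"ib and Louani \cite{LL}, Wu, Huang and Huang \cite{WHH}, and Rosa and Nogueira \cite{RN}. The denominator and the random part of the bias remain to be controlled. This is done through assumptions on conditional densities, such as the uniform ergodic theorem (H2) and the variance bound (H8) of \cite{RN}, which then have to be checked for the model. The second alternative relies on recurrence; see Yakowitz \cite{Yakowitz}, Athreya and Atuncar \cite{AA}, and Karlsen and Tj{\o}stheim \cite{KT}. These works already show that kernel estimation for Markov chains needs no mixing rate. The last two split the chain and study its regeneration blocks.

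For hidden regimes, \cite{FRR26} rests on Lemmas 1 and 2 of Polyak and Juditsky \cite{PJ}, which involve estimates for sums of products of the matrices $I-\gamma_jH$. Another familiar route is summation by parts (see for instance \cite[Appendix B.1]{AH}), which calls for a separate rate of convergence for the iterates before averaging.

\subsection{Contributions}

For the fully observed case \cite[Theorem 3.1]{FRR26}, we keep the standard martingale treatment of the innovations and obtain everything else from one inequality, Lemma \ref{lem:local}. The estimator only looks at a small window around the point of estimation, and the transition law is nearly the same from all points of that window. A maximum principle turns this into a variance bound, whatever the chain does elsewhere. No mixing coefficient, splitting construction or regularity of conditional densities is needed.

The ingredients of this lemma have a history. Bounded solutions of Poisson's equation for centered, suitably localized functions belong to Neveu's potential theory \cite{Neveu}. Contraction of oscillations is due to Dobrushin \cite{Dobrushin}, and the martingale built from a resolvent is that of Kipnis and Varadhan \cite{KV} and Maxwell and Woodroofe \cite{MW}. Our contribution is the direct argument joining them and its use for this estimator. No result of these papers is invoked.

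For the partially observed case \cite[Theorem 3.2]{FRR26}, we use the weights of \cite{PJ} but do not expand them as products. They satisfy a backward recursion, and the required bound telescopes (Lemma \ref{lem:weights}). The step sizes need not be monotone, and no rate for the iterates is used.

Section \ref{sec:prelim} describes the model and the classical facts we use. Section \ref{sec:main} states the results and compares their hypotheses with those of \cite{FRR26}. Section \ref{sec:ex} gives the two examples, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminary}\label{sec:prelim}

The model is
\begin{equation*}
Y_k=r_{X_k}(Y_{k-1})+e_k,\qquad k\geq1,
\end{equation*}
where $X$ is a Markov chain on $\{1,\ldots,m\}$ with transition matrix $A=(a_{jl})$ and the $e_k$ are i.i.d.\ with density $\Phi$. We work with the Markov chain $Z_k=(X_{k+1},Y_k)$, $k\geq0$, whose kernel is
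\begin{equation}\label{kernel}
Pv(j,z)=\sum_{l=1}^m a_{jl}\int v(l,x)\,\Phi(x-r_j(z))\,dx .
\end{equation}
Put $\mathcal G_k=\sigma(Z_0,\ldots,Z_k)$. Then $e_{k+1}$ is $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$.

\subsection{Stationarity and density}

The framework of \cite{FRR26} is the stationary ergodic solution, provided by Yao and Attali \cite{YA} under the conditions labelled E1--E7 in \cite{FRR26}. These ask that $X$ be positive recurrent with invariant law $\mu$, that the $r_j$ be continuous with $|r_j(z)|\leq\rho_j|z|+b_j$ and $\sum_j\mu_j\log\rho_j<0$, and that $e_1$ be integrable with an everywhere positive density.

Let $\pi$ be the stationary law of $Z_k$, write $\pi(v)=\int v\,d\pi$, and define $f_i$ by
\begin{equation*}
\pi(\{i\}\times dz)=f_i(z)\,dz .
\end{equation*}
This density exists by \eqref{kernel}. If $Y_0$ has density $p$ and is independent of $X_1$, as assumed in \cite{FRR26}, then $f_i=\mu_ip$, which is the definition used there. We do not need this independence.

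\subsection{Martingale central limit theorem}

Besides the ergodic theorem, we use the following textbook result \cite[Corollary 3.1]{HH}. For each $n$, let $\xi_{n,1},\ldots,\xi_{n,n}$ be square integrable martingale differences for a fixed filtration $(\mathcal H_k)$. Suppose that, for a constant $V\geq0$ and every $\epsilon>0$,
\begin{equation}\label{mclt}
\sum_{k}\E(\xi_{n,k}^2|\mathcal H_{k-1})\to V,\qquad
\sum_{k}\E(\xi_{n,k}^2\ind_{\{|\xi_{n,k}|>\epsilon\}}|\mathcal H_{k-1})\to0
\end{equation}
in probability. Then $\sum_k\xi_{n,k}\to\mathcal N(0,V)$ in law.

\section{Main results}\label{sec:main}

\subsection{The estimator and its assumptions}

Fix a regime $i$ and a point $y$. With $h=h_n$ and $K_h(z)=K(z/h)$, the Nadaraya-Watson estimator is
\begin{equation*}
\hat r_{i,n}(y)=\frac{\sum_{k=0}^{n-1}w_n(Z_k)\,Y_{k+1}}{\sum_{k=0}^{n-1}w_n(Z_k)},
\qquad w_n(j,z)=\ind_i(j)K_h(y-z),
\end{equation*}
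with the value $0$ when the denominator vanishes. Our conditions are:
\begin{enumerate}
\item[\bf A1] The chain $Z$ is stationary and ergodic.
\item[\bf A2] $\E e_1=0$ and $\sigma^2=\E e_1^2<\infty$.
\item[\bf A3] $r_i$ and $f_i$ are continuous at $y$, and $f_i(y)>0$.
\item[\bf A4] $K$ is a bounded symmetric probability density with compact support, $h_n\to0$ and $nh_n\to\infty$.
\end{enumerate}

All four hold in the setting of \cite[Theorem 3.1]{FRR26}. There the errors have a moment of order $s>2$, and they are centered because $r_i(y)=\E(Y_1|Y_0=y,X_1=i)$. Condition R2 of that paper makes $r_i$ and $f_i$ twice continuously differentiable in the interior of a compact set, which is where we understand $y$ to lie. Positivity of $f_i(y)$ is needed to write the limit variance. The conditional variance $\sigma_i^2$ appearing there equals $\sigma^2$.

\subsection{Asymptotic normality: observed regimes}

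The smoothing bias is the deterministic number
\begin{equation}\label{bias}
B_n=\frac{\int K(x)\,\big(r_i(y-hx)-r_i(y)\big)f_i(y-hx)\,dx}{\int K(x)f_i(y-hx)\,dx}.
\end{equation}

\begin{teor}\label{thm:full}
Under A1--A4,
\begin{equation}\label{centered}
\sqrt{nh_n}\,\big(\hat r_{i,n}(y)-r_i(y)-B_n\big)\to\mathcal N\Big(0,\frac{\sigma^2\|K\|_2^2}{f_i(y)}\Big).
\end{equation}
Consequently
\begin{equation}\label{uncentered}
\sqrt{nh_n}\,\big(\hat r_{i,n}(y)-r_i(y)\big)\to\mathcal N\Big(0,\frac{\sigma^2\|K\|_2^2}{f_i(y)}\Big)
\end{equation}
if and only if $\sqrt{nh_n}\,B_n\to0$. If $r_i$ and $f_i$ are of class $C^2$ near $y$, then
\begin{equation}\label{expansion}
B_n=h_n^2\Big(\frac{r_i''(y)}2+\frac{r_i'(y)f_i'(y)}{f_i(y)}\Big)\int x^2K(x)\,dx+o(h_n^2),
\end{equation}
so that \eqref{uncentered} holds whenever $nh_n^5\to0$.
\end{teor}

\begin{rem}\rm
In \cite{FRR26}, \eqref{uncentered} is stated for all $h_n\to0$ with $nh_n\to\infty$, while the proof takes $h_n=n^{-d}$ with $1/5<d<1$. Some restriction is necessary (Section \ref{ex:bias}). Theorem \ref{thm:full} gives \eqref{uncentered} for every such bandwidth sequence for which it is true.
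\end{rem}

The following lemma carries the proof. Write $\osc_Wv=\sup_Wv-\inf_Wv$, and omit $W$ when it is the whole space.

\begin{lema}\label{lem:local}
Let $Z$ be any stationary Markov chain, with kernel $P$ and marginal law $\pi$. Let $W$ be a measurable set such that
\begin{equation}\label{window}
\osc_W(Pv)\leq\tfrac12\osc v\qquad\text{for all bounded measurable }v.
\end{equation}
If $\varphi$ is bounded and measurable, vanishes outside $W$, and has $\pi(\varphi)=0$, then
\begin{equation*}
\Big\|\sum_{k=0}^{n-1}\varphi(Z_k)\Big\|_{L^2}\leq4\|\varphi\|_\infty+\sqrt{8n\,\|\varphi\|_\infty\,\pi(|\varphi|)} .
\end{equation*}
\end{lema}

\subsection{Asymptotic normality: hidden regimes}

Now $n$, $h$, $y$, the data $Y_0,\ldots,Y_n$ and a starting point $\theta^0\in\mathbb R^m$ are fixed, and $K$ is bounded and non-negative. For a path $x\in\{1,\ldots,m\}^n$ let
\begin{equation*}
U(x,\theta)=\frac1{nh}\sum_{k=0}^{n-1}\sum_{i=1}^mK_h(y-Y_k)\ind_i(x_{k+1})(Y_{k+1}-\theta_i)^2 .
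\end{equation*}
At iteration $t$, the algorithm of \cite{FRR17,FRR26} draws a path $X^t$ from the posterior law of the regimes under the current parameter estimates. It re-estimates the transition matrix and the initial law by the empirical frequencies of $X^t$, and sets
\begin{equation*}
\theta^t=\theta^{t-1}-\gamma_tG_t,\qquad G_t=\nabla_\theta U(X^t,\theta^{t-1}),\qquad\bar\theta^t=\frac1t\sum_{k=1}^t\theta^k .
\end{equation*}
Let $\mathcal F_t=\sigma(X^1,\ldots,X^t)$, let $p^*$ be the limiting law of the restored paths, and put $u(\theta)=\sum_xp^*(x)U(x,\theta)$. The Hessian $H$ of $u$ is constant and diagonal. With
\begin{equation*}
\varsigma_t=\E(G_t|\mathcal F_{t-1})-G_t,\qquad D_t=\E(G_t|\mathcal F_{t-1})-\nabla u(\theta^{t-1}),
\end{equation*}
the $\varsigma_t$ are martingale differences and
\begin{equation}\label{SA}
\theta^t=\theta^{t-1}+\gamma_t\big(-\nabla u(\theta^{t-1})+\varsigma_t-D_t\big).
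\end{equation}
The conditions are:
\begin{enumerate}
\item[\bf H1] $\gamma_t>0$, $\gamma_t\to0$ and $(\gamma_t-\gamma_{t+1})/\gamma_t=o(\gamma_t)$.
\item[\bf H2] $\theta^t\to\theta^*$ a.s., $\nabla u(\theta^*)=0$ and $H>0$.
\item[\bf H3] $\mathrm{Cov}(\ind_i(X^t_{k+1}),\ind_j(X^t_{l+1})|\mathcal F_{t-1})$ converges in probability to a constant $\chi_{ij}(k,l)$, for all $i,j,k,l$.
\item[\bf H4] $t^{-1/2}\sum_{k=1}^t\|D_k\|\to0$ in probability.
\end{enumerate}
There are finitely many paths, so H3 holds as soon as the conditional law of $X^t$ tends to $p^*$. The $\chi_{ij}(k,l)$ are then the covariances under $p^*$.

\begin{teor}\label{thm:partial}
Under H1--H4, $\sqrt t\,(\bar\theta^t-\theta^*)\to\mathcal N(0,H^{-1}\Gamma H^{-1})$ as $t\to\infty$, where
\begin{equation}\label{Gamma}
\Gamma_{ij}=\frac4{n^2h^2}\sum_{k,l=0}^{n-1}(Y_{k+1}-\theta_i^*)(Y_{l+1}-\theta_j^*)K_h(y-Y_k)K_h(y-Y_l)\,\chi_{ij}(k,l).
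\end{equation}
\end{teor}

\begin{rem}\rm
Conditions H1--H3 are taken from \cite{FRR26}: see its Theorem 3.2, the text following its Remark 3.3, and its Remark 3.4. Equation (3.1) of that paper is used with a single quadratic function $u$ for all $t$ and with martingale difference noise. This means $D_t=0$, so H4 is weaker than what is used there. Without a condition of this kind the theorem is false (Section \ref{ex:feedback}). The compactness assumption of \cite{FRR26} is not needed.
\end{rem}

Here the work is done by a deterministic lemma.

\begin{lema}\label{lem:weights}
Let $c_k\to\infty$ and $\varepsilon_k=c_{k+1}-c_k\to0$. Choose $s$ such that $c_k\geq1$ and $|\varepsilon_k|\leq1/2$ for $k>s$. There are numbers $\omega_{k,t}\in[-1,1]$, $s<k\leq t$, with $\sum_{k=s+1}^t|\omega_{k,t}|=o(t)$, such that all real sequences satisfying $c_kx_k=(c_k-1)x_{k-1}+v_k$ obey
\begin{equation}\label{identity}
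\sum_{k=s+1}^tx_k=\sum_{k=s+1}^t(1-\omega_{k,t})v_k+(c_{s+1}-1)(1-\omega_{s+1,t})x_s .
\end{equation}
\end{lema}

\section{Examples and discussion}\label{sec:ex}

Nothing in this section is used in the proofs.

\subsection{Observed regimes: the bandwidth}\label{ex:bias}

Take $m=1$, $r_1(z)=z/2$ and standard Gaussian errors, so that $f_1$ is the $\mathcal N(0,4/3)$ density. For $y\neq0$, \eqref{expansion} gives $B_n\sim-\frac38yh_n^2\int x^2K(x)\,dx$. With $h_n=n^{-1/6}$ we have $h_n\to0$ and $nh_n\to\infty$, yet $\sqrt{nh_n}\,|B_n|\to\infty$. Hence \eqref{uncentered} fails.

\subsection{Hidden regimes: feedback in the restoration step}\label{ex:feedback}

Take $m=2$, $n=h=4$, $K=\ind_{[-1/2,1/2]}$, $\gamma_t=t^{-2/3}$ and $(Y_0,\ldots,Y_4)=(-1,1,-1,1,-1)$. For $y\in[-1,1]$ all kernel weights equal $1$, so the estimated functions are constant on this interval. Let $\Phi$ be a positive density proportional to $(3-|x|)^{1/4}$ on $[-2,2]$. Initialize with the path $(1,2,1,2)$ and its Nadaraya-Watson estimate $\theta^0=(1,-1)$.

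The empirical transition matrix, with rows normalized to sum to one, exchanges the two states, and the empirical initial law is uniform. So only $(1,2,1,2)$ and $(2,1,2,1)$ can be restored, and these two estimates never change. Code the two paths by $\eta_t=1$ and $\eta_t=-1$. Then $\theta^t=(\tau_t,-\tau_t)$ with
\begin{equation*}
\tau_t=\tau_{t-1}+\tfrac14\gamma_t(\eta_t-\tau_{t-1})\in[-1,1].
\end{equation*}
The posterior odds of $\eta_t=1$ are $\Phi(1-\tau_{t-1})^4/\Phi(1+\tau_{t-1})^4=(2+\tau_{t-1})/(2-\tau_{t-1})$. Thus $\E(\eta_t|\mathcal F_{t-1})=\tau_{t-1}/2$, and
\begin{equation}\label{tau}
\tau_t=(1-\gamma_t/8)\,\tau_{t-1}+\gamma_t\varsigma_{t,1},\qquad\varsigma_{t,1}=\tfrac14(\eta_t-\tau_{t-1}/2).
\end{equation}
It follows that $\tau_t^2+\frac18\sum_{k\leq t}\gamma_k\tau_{k-1}^2+\sum_{k>t}\gamma_k^2$ is a non-negative supermartingale. It converges a.s., and $\sum\gamma_k=\infty$ forces $\tau_t\to0$ a.s.

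So all parameter estimates converge, and H1--H3 hold with $p^*$ uniform on the two paths, $\theta^*=0$, $H=I/4$ and $\Gamma_{11}=1/16$. This gives $(H^{-1}\Gamma H^{-1})_{11}=1$. However, the proof of Theorem \ref{thm:partial} applies to \eqref{tau} with slope $1/8$ and no term $D_t$. It yields $\sqrt t\,\bar\theta_1^t\to\mathcal N(0,4)$.

\subsection{Scope and limitations}

\paragraph{Initial distribution.}
Under E1--E7, equation \eqref{kernel} shows that every $f_j$ is positive almost everywhere. If the model is started from any $Y_0$ having a density, the law of its trajectory is therefore absolutely continuous with respect to the stationary one. The limits in probability in Steps 1 and 2 below persist, and Step 3 makes no other use of stationarity. So Theorem \ref{thm:full} holds for such a start too, with $f_i$ still the stationary density.

\paragraph{Hidden regimes.}
Like its counterpart in \cite{FRR26}, Theorem \ref{thm:partial} describes the simulation error for fixed data. It does not describe the sampling error $\theta_i^*-r_i(y)$. Condition H4 holds, for example, when paths are drawn from $p^*$ after finitely many iterations. We do not claim it when the restoration law keeps responding to $\theta^t$.

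\section{The proofs}\label{sec:proofs}

\noindent{\bf Proof of Lemma \ref{lem:local}.}
We may assume $\pi(|\varphi|)>0$. For $0<\lambda<1$, the bounded function $v=\sum_{k\geq0}\lambda^kP^k\varphi$ satisfies
\begin{equation*}
v=\varphi+\lambda Pv,\qquad\pi(v)=0 .
\end{equation*}
Since $0<\pi(|\varphi|)\leq2\pi(|v|)$, we have $\inf v<0<\sup v$. Outside $W$, the function $v=\lambda Pv$ lies between $\lambda\inf v$ and $\lambda\sup v$. Hence $v$ has the same supremum and infimum on $W$ as on the whole space, and \eqref{window} gives
\begin{equation*}
\osc v=\osc_Wv\leq2\|\varphi\|_\infty+\tfrac12\osc v .
\end{equation*}
Therefore $\|v\|_\infty\leq\osc v\leq4\|\varphi\|_\infty$, whatever $\lambda$ is.

The martingale differences $d_k=v(Z_{k+1})-Pv(Z_k)$ satisfy
\begin{equation*}
\E d_k^2=\pi\big(v^2-(Pv)^2\big)\leq\pi\big(v^2-(\lambda Pv)^2\big)=\pi\big(\varphi\,(v+\lambda Pv)\big)\leq8\|\varphi\|_\infty\,\pi(|\varphi|),
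\end{equation*}
and
\begin{equation*}
\sum_{k=0}^{n-1}\varphi(Z_k)=v(Z_0)-v(Z_n)+\sum_{k=0}^{n-1}d_k+(1-\lambda)\sum_{k=0}^{n-1}Pv(Z_k).
\end{equation*}
The last term is bounded by $4n(1-\lambda)\|\varphi\|_\infty$. Take $L^2$ norms and let $\lambda\uparrow1$.
\cqd

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:full}.}
Translations are continuous in $L^1(\mathbb R)$ and $r_i$ is continuous at $y$. So there is an open interval $J\ni y$ such that
\begin{equation*}
\int|\Phi(x-r_i(z))-\Phi(x-r_i(z'))|\,dx\leq1,\qquad z,z'\in J .
\end{equation*}
Then $W=\{i\}\times J$ satisfies \eqref{window}: subtract a constant from $v$ so that $\|v\|_\infty=\frac12\osc v$, and use \eqref{kernel}. By A3, $\pi(W)>0$. Take $n$ so large that $w_n$ vanishes outside $W$. All sums below run over $0\leq k<n$.

\smallskip
\noindent\textbf{Step 1: the weights.} For $q=1,2$,
\begin{equation*}
\frac{\pi(w_n^q)}h=\int K(x)^qf_i(y-hx)\,dx\to f_i(y)\int K^q .
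\end{equation*}
Apply Lemma \ref{lem:local} to $\varphi=w_n^q-\pi(w_n^q)\ind_W/\pi(W)$. Here $\|\varphi\|_\infty=O(1)$ and $\pi(|\varphi|)=O(h)$, so $\sum\varphi(Z_k)=O_\Prob(\sqrt{nh})$. By the ergodic theorem for the fixed function $\ind_W$,
\begin{equation}\label{LLN}
\frac1{nh}\sum w_n(Z_k)^q=\frac{\pi(w_n^q)}h\cdot\frac{\sum\ind_W(Z_k)}{n\,\pi(W)}+o_\Prob(1)\to f_i(y)\int K^q\quad\text{in probability.}
\end{equation}

\noindent\textbf{Step 2: the bias.} Let $\varphi_n(j,z)=w_n(j,z)\,(r_i(z)-r_i(y)-B_n)$. Definition \eqref{bias} says that $\pi(\varphi_n)=0$. Continuity of $r_i$ at $y$ gives $B_n\to0$, $\|\varphi_n\|_\infty=o(1)$ and $\pi(|\varphi_n|)=o(h)$. By Lemma \ref{lem:local}, $\sum\varphi_n(Z_k)=o_\Prob(\sqrt{nh})$.

\smallskip
\noindent\textbf{Step 3: the innovations.} The variables $\xi_{n,k+1}=w_n(Z_k)e_{k+1}/\sqrt{nh}$ are martingale differences for $(\mathcal G_k)$. By \eqref{LLN} with $q=2$, the first sum in \eqref{mclt} tends to $\sigma^2f_i(y)\|K\|_2^2$. The second is at most
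\begin{equation*}
\frac1{nh}\sum w_n(Z_k)^2\cdot\E\big(e_1^2\ind_{\{\|K\|_\infty|e_1|>\epsilon\sqrt{nh}\}}\big),
\end{equation*}
which tends to $0$ in probability. Thus $\sum\xi_{n,k+1}\to\mathcal N(0,\sigma^2f_i(y)\|K\|_2^2)$.

\smallskip
With probability tending to one, $\sum w_n(Z_k)>0$, and then
\begin{equation*}
\sqrt{nh}\,\big(\hat r_{i,n}(y)-r_i(y)-B_n\big)=\frac{\sum\xi_{n,k+1}+(nh)^{-1/2}\sum\varphi_n(Z_k)}{(nh)^{-1}\sum w_n(Z_k)} .
\end{equation*}
Slutsky's lemma gives \eqref{centered}. A deterministic shift preserves a limit law exactly when it tends to zero, which proves the criterion for \eqref{uncentered}. For \eqref{expansion}, expand $F=(r_i-r_i(y))f_i$ to second order at $y$ in the numerator of \eqref{bias}, using $F(y)=0$, $\int xK(x)\,dx=0$ and $F''(y)=r_i''(y)f_i(y)+2r_i'(y)f_i'(y)$.
\cqd

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:weights}.}
Fix $t$ and define $\omega_k=\omega_{k,t}$ backwards by
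\begin{equation*}
\omega_{t+1}=1,\qquad c_k\omega_k=(c_{k+1}-1)\omega_{k+1}-\varepsilon_k\quad(s<k\leq t).
\end{equation*}
Equivalently, $c_k(1-\omega_k)-(c_{k+1}-1)(1-\omega_{k+1})=1$. Multiplying $v_k=c_kx_k-(c_k-1)x_{k-1}$ by $1-\omega_k$ and summing therefore gives \eqref{identity}. Moreover,
\begin{equation}\label{telescope}
c_k|\omega_k|\leq(c_{k+1}-1)|\omega_{k+1}|+|\varepsilon_k| .
\end{equation}
If $|\omega_{k+1}|\leq1$, the right side is at most $c_k-1+2|\varepsilon_k|\leq c_k$. So all $|\omega_k|\leq1$ by induction. The sum of \eqref{telescope} over $s<k\leq t$ telescopes, and since $c_{s+1}\geq1$ it gives
\begin{equation*}
\sum_{k=s+1}^t|\omega_k|\leq c_{t+1}+\sum_{k=s+1}^t|\varepsilon_k| .
\end{equation*}
Both terms on the right are $o(t)$, because $\varepsilon_k\to0$.
\cqd

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:partial}.}
The coordinates of the gradient are
\begin{equation*}
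G_{t,i}=\frac2{nh}\sum_{k=0}^{n-1}K_h(y-Y_k)\ind_i(X^t_{k+1})(\theta_i^{t-1}-Y_{k+1}).
\end{equation*}
Once $2\gamma_t\|K\|_\infty\leq h$, the number $\theta_i^t$ is a convex combination of $\theta_i^{t-1},Y_1,\ldots,Y_n$. The earlier iterates take finitely many values. Hence $\theta^t$ and $\varsigma_t$ are bounded by a non-random constant.

The matrix $\E(\varsigma_t\varsigma_t^T|\mathcal F_{t-1})$ is given by \eqref{Gamma}, with $\theta^{t-1}$ in place of $\theta^*$ and the conditional covariances in place of $\chi$. By H2, H3 and boundedness it tends to $\Gamma$ in $L^1$, and so do its Ces\`aro means. The second condition in \eqref{mclt} is immediate from boundedness. Applying the martingale theorem to linear combinations of coordinates, we get
\begin{equation}\label{noise}
t^{-1/2}\sum_{k=1}^t\varsigma_k\to\mathcal N(0,\Gamma).
\end{equation}

Fix $i$ and put $c_k=1/(H_{ii}\gamma_k)$, $x_k=H_{ii}(\theta_i^k-\theta_i^*)$ and $v_k=\varsigma_{k,i}-D_{k,i}$. By H1, $c_k\to\infty$ and $\gamma_{k+1}/\gamma_k\to1$, so $c_{k+1}-c_k=(\gamma_k-\gamma_{k+1})/(H_{ii}\gamma_k\gamma_{k+1})\to0$. Since $\nabla u(\theta)=H(\theta-\theta^*)$, equation \eqref{SA} is the recursion of Lemma \ref{lem:weights}. Thus
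\begin{equation*}
tH_{ii}(\bar\theta_i^t-\theta_i^*)=\sum_{k=1}^t\varsigma_{k,i}-\sum_{k=s+1}^t\omega_{k,t}\,\varsigma_{k,i}-\sum_{k=s+1}^t(1-\omega_{k,t})D_{k,i}+O(1).
\end{equation*}
The weights are deterministic, so the second sum has second moment $O(\sum_k\omega_{k,t}^2)=o(t)$. The third sum is $o_\Prob(\sqrt t)$ by H4. Hence $\sqrt t\,H(\bar\theta^t-\theta^*)=t^{-1/2}\sum_{k=1}^t\varsigma_k+o_\Prob(1)$, and \eqref{noise} finishes the proof.
\cqd

\end{document}
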